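# Learning an unobservable output from weak tests: minimax rates on a large finite input space

Claude

*Autonomous unpublished manuscript*

**Abstract:** A binary output is never observed. Each individual instead undergoes $k\ge3$ conditionally independent replicates of a test, whose error rates are unknown functions of a discrete input, bounded by a known $M<1/2$. We determine how many individuals are needed to come within $\varepsilon$ of the best classifier in a class $\mathcal H$, with no assumption on the joint law of input and output. Let $d$ be the VC dimension of $\mathcal H$, and $D\ge2$ the largest number of inputs on which two of its members differ. For fixed $k$ and $M$, small $\varepsilon$, and every class with $d\le\sqrt D$, the answer has order $d/\varepsilon^2+D/(\varepsilon\log D)$ if any classifier may be returned. It has order $D/(\varepsilon\log D)+D/(\varepsilon^2\log^3D)$ if the classifier must belong to $\mathcal H$. The second formula, with $D$ the number of inputs, is also the cost of estimating the prevalence. For the same classes, order $\log D$ replicates are necessary and sufficient to reach the supervised rate at all sample sizes.

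**Keywords:** Unobservable Output, Weak Classifiers, Agnostic Learning, Minimax Rates, Polynomial Approximation.

## 1 Introduction

The true status of a patient is often out of reach, whereas a fallible clinical test can be repeated a few times. A DNA site scored by imperfect predictors, or an image shown to several annotators, raises the same difficulty.

Ghattas, Perera and Piccini [8] describe such data by an input $X$ in a finite set $S_X$, a hidden binary output $Y$, and $k\ge3$ weak tests whose error rates depend on $X$. For each value of $X$, which we call a *cell*, they recover the unknown parameters from three moments. They also prove that the maximum a posteriori rule with the true parameters finds $Y$ as $k\to\infty$. Their set $S_X$ is fixed. In practice it grows exponentially with the number of explanatory variables, and their simulations already show poor estimates at rare inputs. What does it then cost to learn from tests instead of labels?

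We assume only that the tests are independent given $(X,Y)$ and that their error rates are at most a known $M<1/2$. We seek a function of $X$ whose expected risk against $Y$ is within $\varepsilon$ of the best in a class $\mathcal H$. Let $d$ be the VC dimension of $\mathcal H$, let $D\ge2$ be its Hamming diameter, and let $N=|S_X|$. For fixed $k$ and $M$, small $\varepsilon$ and $d\le\sqrt D$, the number of individuals needed is as follows, up to constant factors. The first line is classical and the other three are proved here.

| Task | Number of individuals |
|---|---|
| Learning from true labels | $d/\varepsilon^2$ |
| Learning from tests, any classifier allowed | $d/\varepsilon^2+D/(\varepsilon\log D)$ |
| Learning from tests, classifier in $\mathcal H$ | $D/(\varepsilon\log D)+D/(\varepsilon^2\log^3D)$ |
| Estimating $P(Y=1)$ from tests | $N/(\varepsilon\log N)+N/(\varepsilon^2\log^3N)$ |

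Thus the VC dimension no longer controls learning, although the model is identifiable: even a class of two classifiers can be arbitrarily expensive. Moreover, staying inside $\mathcal H$ costs an extra factor $D/(d\log^3D)$ as $\varepsilon\to0$, whereas with true labels it costs at most a constant. Our bounds also follow the dependence on $k$. As in boosting, the price of weakness decays exponentially with the number of tests.

Identification from three tests goes back to latent class analysis [1, 5, 11]. It has been used for input-dependent error rates in [8, 14] and, recently, for debiased inference in [7]. Minimax bounds for a single noisy label are given in [19]. We know of no earlier matching bounds for repeated tests on a growing input space.

Our tools come from the estimation of nonsmooth functionals, where polynomial approximation gives upper bounds and moment matching gives lower bounds [4, 10, 13, 16, 17]. Approximation around a pilot estimate is used in [9]. The closest result is that of Zeng, Balakrishnan, Han and Kennedy [18], who prove a lower bound of order $N/(n\log n)$ for a treatment effect with a discrete covariate. In those problems the usual gain in sample size is one logarithm. The cube found here comes from cells where $Y$ is nearly determined by $X$, and where the Jacobian computed in [8] vanishes.

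Section two describes the classifiers. Section three treats one cell, and Section four derives the upper bounds. Section five proves the lower bounds, and Section six discusses what remains open.

## 2 Our corrected-vote classifiers

### 2.1 Notations and definitions

Write $\pi(x)=P(X=x)$ and $p_x=P(Y=1\mid X=x)$, and fix $0<M<1/2$. Given $(X,Y)$, the binary tests $T^{(1)},\dots,T^{(k)}$, $k\ge3$, are independent, with

$$P(T^{(j)}=1\mid X=x,Y=0)=\alpha(x)\le M,\qquad P(T^{(j)}=0\mid X=x,Y=1)=\beta(x)\le M.$$

We speak of *unequal tests* for the larger model in which each test has its own functions $\alpha_j,\beta_j\le M$. We observe the inputs and tests of $n$ independent individuals.

Let $R(h)=P(h(X)\ne Y)$. The class $\mathcal H\subset\{0,1\}^{S_X}$ has at least two elements, and

$$D=\max_{h,h'\in\mathcal H}\#\{x:h(x)\neq h'(x)\},$$

so that $1\le d\le D\le N$. Define

$$\mathcal E_{\rm any}=\inf_{\hat h}\ \sup_{\pi,p,\alpha,\beta}\Big(E\,R(\hat h)-\min_{h\in\mathcal H}R(h)\Big),$$

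where the infimum is over all randomized procedures. Let $\mathcal E_{\rm in}$ be the same quantity under the constraint $\hat h\in\mathcal H$. Let $\mathcal E_{\rm prev}$ be the minimax mean absolute error for estimating $P(Y=1)$. By continuity, requiring $\pi,\alpha,\beta>0$ as in [8] changes none of these values. The rates are expressed through

$$\Psi_1(D,L)=\min\Big\{1,\frac D{nL}\Big\},\qquad \Psi_2(D,L)=\min\Big\{1,\frac D{nL}+\sqrt{\frac D{nL^3}}\Big\}.$$

Unless stated otherwise, constants depend only on $M$, and $c,C>0$ may change from line to line. For a vector, $\|\cdot\|$ is the maximum norm. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients; this norm is submultiplicative. The Chebyshev polynomial $\mathsf T_j$ satisfies $\|\mathsf T_j\|_1\le3^j$.

### 2.2 Constructing the classifiers

We start from the majority vote $W=1\{\sum_jT^{(j)}>k/2\}$ and correct its bias. Let $m_k(\theta)=P(\mathrm{Bin}(k,\theta)>k/2)$. Consider the function equal to $-m_k$ on $[0,M]$ and to $1-m_k$ on $[1-M,1]$.

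By Hoeffding's inequality, and Markov's inequality for derivatives of polynomials, this function and its first six derivatives are bounded by $Ce^{-ck}$. Extend it to $\mathbb R$ using Taylor polynomials at the four endpoints and fixed cutoffs. The extension can be written $\delta g$, where

$$\delta=Ce^{-ck},\qquad g\in C^6(\mathbb R),\qquad |g^{(j)}|\le1\quad(0\le j\le6).$$

For unequal tests we take instead $W=0$ and $\delta=C$, with $\delta g=0$ on $[0,M]$ and $\delta g=1$ on $[1-M,1]$.

Let $\mathcal M\subset\mathbb R^8$ be the compact set of laws

$$\nu=(1-p)\bigotimes_{j=1}^3\mathrm{Ber}(a_j)+p\bigotimes_{j=1}^3\mathrm{Ber}(b_j),\qquad p\in[0,1],\ a_j\in[0,M],\ b_j\in[1-M,1].$$

Put $\psi(\nu)=(1-p)g(a_1)+p\,g(b_1)$, which is well defined by Lemma 3.1 below. If $\nu_x$ is the law of the first three tests in cell $x$, then in both models

$$p_x=E(W\mid X=x)+\delta\,\psi(\nu_x).\tag{1}$$

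Set $\lambda_x=n\pi(x)/4$. Section three constructs two versions of an estimator $\eta_x$ of $\lambda_x\psi(\nu_x)$. They depend on a degree parameter $L$ and a count threshold $s$. We then minimize a corrected empirical risk, as is done in [15] for known error rates.

| Step | Operation |
|---|---|
| 1 | Split off disjoint *pilot* and *main* samples of independent Poisson$(n/4)$ sizes. If more than $n$ individuals are required, return any member of $\mathcal H$. |
| 2 | In each cell compute $\eta_x$. In version I set $U_x=1$. In version II set $U_x=0$ if the cell has more than $s$ pilot individuals and their estimate $\tilde p_x$ of $p_x$ lies outside $[1/4,3/4]$; otherwise set $U_x=1$. |
| 3 | Let $\Sigma_x$ be the sum of $1-2W$ over the main individuals of the cell. Set $\xi_x=U_x(\Sigma_x-2\delta\eta_x)$. |
| 4 | Choose $h\in\mathcal H$ minimizing $\sum_xh(x)\xi_x$. |
| 5 | Return $\hat h(x)=h(x)$ if $U_x=1$, and $\hat h(x)=1\{\tilde p_x>1/2\}$ if $U_x=0$. |

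**Table 1** The corrected-vote algorithm. Version I always returns a member of $\mathcal H$.

## 3 Estimation of the correction in one cell

We first locate the singularity of $\psi$.

**Lemma 3.1:** *There are a polynomial map $y=(y_0,\dots,y_4)$ on $\mathbb R^8$, sending $\mathcal M$ into $[0,1]^5$, and a function $\Phi$ on $[0,1]^5$ such that:*

1. *$\psi=\Phi\circ y$ on $\mathcal M$.*
2. *$\Phi$ is $C$-Lipschitz, and $|\partial_i^2\Phi|\le C/y_i$ wherever $y_i>0$.*
3. *If $\nu\in\mathcal M$ has $1/4\le p\le3/4$, the derivatives of $\Phi\circ y$ up to order four are bounded by $C$ on a ball of radius $c$ around $\nu$.*

*In particular, $\psi$ and $p$ are $C$-Lipschitz functions of $\nu$.*

*Proof.* i) Let $\gamma=1-2M$ and $\Delta_j=b_j-a_j\in[\gamma,1]$. The covariances of the three tests and their joint third central moment are polynomials in $\nu$. On $\mathcal M$ they equal

$$c_{ij}=p(1-p)\Delta_i\Delta_j,\qquad \kappa=p(1-p)(1-2p)\Delta_1\Delta_2\Delta_3.$$

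Take $y=(E\,T^{(1)},c_{23},c_{13},c_{12},c_{23}+\kappa)$ and write $|y|=y_1+\dots+y_4$. On $\mathcal M$ we have $y\in[0,1]^5$ and $y_1\ge\gamma^2|y|/5$.

For $y\in[0,1]^5$ with $y_1>0$, set

$$u=\frac{y_2y_3}{y_1},\qquad v=\frac{y_4}{y_1}-1,\qquad \theta_\pm=y_0+\frac{v\pm\sqrt{v^2+4u}}2.$$

Fix a smooth $\chi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. With brackets denoting a divided difference, define

$$\Phi(y)=g(y_0)+u\;g[\theta_-,y_0,\theta_+]\;\chi\Big(\frac{5y_1}{\gamma^2|y|}\Big)\,\chi\Big(\frac{v^2+4u}{\gamma^2}\Big).$$

The second term is taken to be zero when $y_1=0$.

On $\mathcal M$, if $0<p<1$, then $v^2+4u=\Delta_1^2$, $\theta_-=a_1$, $\theta_+=b_1$ and $u=(y_0-a_1)(b_1-y_0)$. Both cutoffs equal one. By Newton's formula, $\Phi$ is the value at $y_0$ of the linear interpolant of $g$ at $a_1$ and $b_1$, which is $\psi$. If $p\in\{0,1\}$, both sides equal $g(y_0)$.

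ii) The second term of $\Phi$ has the form $|y|\,G(y_0,|y|,y_1/|y|,\dots,y_4/|y|)$. The cutoffs keep $y_1/|y|$ and $v^2+4u$ away from zero, and the divided difference is a weighted integral of $g''$. Hence $G$ has bounded derivatives up to order four.

It follows that the derivatives of $\Phi$ of order $l\in\{1,\dots,4\}$ are bounded by $C|y|^{1-l}$ where $|y|>0$. Also $|\partial_0^2\Phi|\le C$, and $\Phi$ is continuous at $|y|=0$. This proves item 2.

iii) For $1/4\le p\le3/4$, every coordinate of $y(\nu)$ lies in $[c,1-c]$, and the bounds just obtained apply. Finally, $p$ is a constant multiple of $\psi$ for the choice of $g$ made for unequal tests. $\square$

A Lipschitz function can in general be approximated only to order $1/L$ by polynomials of degree $L$. Here the singularity lies on the boundary $y_1=\dots=y_4=0$, and the classical cosine substitution gives order $1/L^2$.

**Lemma 3.2:** *There is an integer constant $A$ with the following property. For every integer $L\ge1$, the polynomials below can be chosen with degree at most $AL$ and norm $\|\cdot\|_1$ at most $A^L$.*

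1. *For $\tilde\nu\in\mathcal M$ and $0<\rho\le1$, there is $P$ such that*
$$\Big|\psi(\nu)-\psi(\tilde\nu)-\rho P\Big(\frac{\nu-\tilde\nu}\rho\Big)\Big|\le\frac{C\rho}{L^2}\qquad(\nu\in\mathcal M,\ \|\nu-\tilde\nu\|\le\rho).$$
2. *There is $Q$ with $Q(0)=0$ and $|Q(t\nu)-t\psi(\nu)|\le C/L^2$ for all $t\in[0,1]$ and $\nu\in\mathcal M$.*

*Proof.* i) For the laws $\nu$ in question, $y_i(\nu)$ lies in an interval $[l_i,l_i+\rho_i]\subset[0,1]$ with $\rho\le\rho_i\le C\rho$. Consider

$$F(\phi_0,\dots,\phi_4)=\Phi\big((l_i+\rho_i\sin^2(\phi_i/2))_i\big)-\psi(\tilde\nu).$$

This function is even and periodic in each variable, and $|F|\le C\rho$. Where $\sin(\phi_i/2)\ne0$, Lemma 3.1 gives

$$|\partial_i^2F|\le\frac C{y_i}\,\rho_i^2\sin^2(\phi_i/2)+C\rho_i\le C\rho.$$

At the remaining points $\partial_iF$ tends to zero. So $\partial_iF$ is $C\rho$-Lipschitz in $\phi_i$.

The Jackson kernel is an even probability density on the circle, is a trigonometric polynomial of degree at most $2L$, and has second moment at most $C/L^2$ [6]. Convolving $F$ with it in each variable therefore changes $F$ by at most $C\rho/L^2$.

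The result is a combination of at most $(2L+1)^5$ products $\prod_i\cos(j_i\phi_i)$, with coefficients bounded by $C\rho$. We have $\cos(j\phi_i)=\mathsf T_j(1-2(y_i-l_i)/\rho_i)$. After substituting $y_i=y_i(\tilde\nu+\rho z)$, the argument of $\mathsf T_j$ is a polynomial in $z$ of bounded degree and bounded norm. Dividing by $\rho$ gives $P$.

ii) Item 1 with $\rho=1$ gives, for $j\ge0$, polynomials $P_j(\nu)$ with $|P_j-\psi|\le C4^{-j}$ on $\mathcal M$. Their norm is at most $C^{2^j}$, and their degree is at most $m_j=A_02^j$ for an integer constant $A_0$. Put $P_{-1}=0$. For $2^j\le L$, let $l=\lceil L/2^j\rceil$ and

$$f_j(t)=\frac{1-\mathsf T_l(1-2t)}{2l^2t},\qquad \varphi_j=\sum_{i=0}^{m_j}\binom{2m_j}i f_j^{\,i}(1-f_j)^{2m_j-i}.$$

The polynomial $f_j$ satisfies $f_j(0)=1$ and $0\le f_j\le\min\{1,1/(l^2t)\}$ on $[0,1]$. Hence $\varphi_j$ is divisible by $t^{m_j}$. It has degree at most $CL$ and norm at most $C^L$. Markov's inequality for the second factorial moment gives

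$$0\le1-\varphi_j=P\big(\mathrm{Bin}(2m_j,f_j)>m_j\big)\le4f_j^2.$$

Define

$$Q(t\nu)=\sum_{2^j\le L}t\,\varphi_j(t)\,(P_j-P_{j-1})(\nu).$$

Since $t$ is the sum of the coordinates of $t\nu$, divisibility makes this a polynomial in $t\nu$. It vanishes at zero, has degree at most $CL$, and has norm at most $C^L$. With $x_j=L^2t/4^j$,

$$|Q(t\nu)-t\psi(\nu)|\le\frac C{L^2}+\frac C{L^2}\sum_j\min\{x_j,x_j^{-1}\}\le\frac C{L^2}.\qquad\square$$

We now define the estimator. Fix a cell and drop the index $x$. Its main and pilot counts $r$ and $r'$ are independent Poisson$(\lambda)$ variables.

*Rare cell: $r'\le s$.* The main counts $r_1,\dots,r_8$ of the eight patterns of the first three tests are independent Poisson$(\lambda\nu_i)$ variables. In $Q$, replace the $a$-th power of the $i$-th variable by $r_i(r_i-1)\cdots(r_i-a+1)/(2s)^a$, and multiply the result by $2s$. This gives $\hat Q$, with $E\hat Q=2s\,Q(\lambda\nu/2s)$. Set $\eta=\hat Q\,1\{r\le8s\}$.

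*Frequent cell: $r'>s$.* Let $\tilde\nu$ be a point of $\mathcal M$ nearest to the empirical law of the first $\lceil r'/2\rceil$ pilot individuals, and let $\tilde p=p(\tilde\nu)$. Choose a polynomial in $\nu-\tilde\nu$, of degree at most $m$, as follows.

- In version I, $m=AL$ and the polynomial is $\psi(\tilde\nu)+\rho P((\nu-\tilde\nu)/\rho)$, with $\rho=\sqrt{s/r'}$.
- In version II, $m=3$ and the polynomial is the cubic Taylor polynomial of $\Phi\circ y$ at $\tilde\nu$ if $U=1$, and zero otherwise.

From the other pilot individuals, form $m$ disjoint groups of size $\lfloor r'/2m\rfloor$. In the $l$-th factor of each monomial, replace $\nu$ by the empirical law of the $l$-th group. This gives an estimate $\hat\psi$ of the polynomial that is unbiased given $r'$ and $\tilde\nu$. Set $\eta=r\hat\psi$.

**Theorem 3.3:** *There are integer constants $B,K\ge3$ such that the following holds for all integers $L\ge1$ and $s\ge KL$, all $\lambda\ge0$ and all $\nu\in\mathcal M$. The error $\zeta=U(\eta-\lambda\psi(\nu))$ can be written $\zeta'+\zeta''$, where:*

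1. *$|\zeta'|\le B^L\min\{r,8s\}$.*
2. *In version I, $|E\zeta|\le C(s+\sqrt{s\lambda})/L^2$ and $E\zeta''^2\le sB^L\lambda$.*
3. *In version II, $|E\zeta|\le Cs/L^2$ and $E\zeta''^2\le C\lambda$.*

*Proof.* We choose $B$ large in terms of $A$ and $M$, and then $K\ge8A$ large in terms of $B$. Write $\psi=\psi(\nu)$, so that $|\psi|\le1$. The decomposition is

$$\zeta'=1\{r'\le s,\ r\le8s\}\,(\hat Q-r\psi),$$

$$\zeta''=U(r-\lambda)\psi-1\{r'\le s,\ r>8s\}\,r\psi+1\{r'>s\}\,Ur(\hat\psi-\psi).$$

i) Since $Q(0)=0$,

$$|\hat Q|\le A^Lr\max\{1,r/2s\}^{AL}\le8A^Le^{r/4}.$$

The first inequality gives item 1.

We next bound the bias on $\{r'\le s\}$. If $\lambda\le2s$, Lemma 3.2 gives $|E\hat Q-\lambda\psi|\le Cs/L^2$, and

$$E|\hat Q|1\{r>8s\}\le8A^Le^{-6s}Ee^r\le8A^Le^{-2s}.$$

If $\lambda>2s$, then $P(r'\le s)\le e^{-\lambda/8}$, so the contribution is at most $(B^L+2)\lambda e^{-\lambda/8}\le CB^Le^{-s/8}$. In both cases,

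$$|E\,\zeta1\{r'\le s\}|\le Cs/L^2.\tag{2}$$

For frequent cells we use the independence of $r$ from the pilot sample, and the bound $E[1\{r'\ge1\}/r']\le\min\{1,2/\lambda\}$. First,

$$E\,\zeta1\{r'>s\}=\lambda\,E\,1\{r'>s\}U(\hat\psi-\psi).\tag{3}$$

The first term of $\zeta''$ has second moment at most $\lambda$. The second is bounded by $2|r-r'|$, so its second moment is at most $8\lambda$. Since $Er^2=\lambda+\lambda^2$, it follows that

$$E[U(\hat\psi-\psi)^2\mid r']\le V/r'\ \text{ for all }r'>s\quad\Longrightarrow\quad E\zeta''^2\le C(1+V)\lambda.\tag{4}$$

From now on we condition on $r'>s$. Hoeffding's inequality gives

$$P(\|\tilde\nu-\nu\|>t)\le16e^{-r't^2/4}.\tag{5}$$

Each coordinate of the empirical law of one of the $m$ groups has variance at most $m/r'$.

ii) Put $z=(\nu-\tilde\nu)/\rho$. Since $m\le s/8$, integrating (5) gives

$$E\,e^{m\|z\|^2}1\{\|z\|>1\}\le32e^{-s/8}.$$

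Given $\tilde\nu$, the bias of $\hat\psi$ is at most $C\rho/L^2$ when $\|z\|\le1$. Otherwise it is at most $C\rho A^Le^{m\|z\|^2}$, because $\psi$ is Lipschitz and $\|P\|_1\le A^L$. Therefore $|E\hat\psi-\psi|\le C\sqrt{s/r'}/L^2$. With (2), (3) and Jensen's inequality, this gives the bias bound.

Given $\tilde\nu$, the factors in each estimated monomial of $P$ are independent. Each has second moment at most $\|z\|^2+m/(r'\rho^2)\le\|z\|^2+1$. By Minkowski's inequality,

$$E(\hat\psi-\psi)^2\le C\rho^2A^{2L}E(1+\|z\|^2)^m\le CA^{2L}2^{AL}s/r'.$$

Now apply (4).

iii) When $U=1$, the Taylor polynomial has bounded coefficients. It differs from $\psi(\nu)$ by at most $C\|\nu-\tilde\nu\|^4$: this follows from Lemma 3.1 if $\|\nu-\tilde\nu\|\le c$, and from boundedness otherwise. By (5), $|E\,U(\hat\psi-\psi)|\le C/r'^2$. So (3) is at most $C/s$ in absolute value.

Each factor of an estimated monomial is bounded by one and has second moment at most $C/r'$. Also $E(\psi(\tilde\nu)-\psi)^2\le C/r'$. Thus (4) holds with $V=C$. $\square$

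## 4 Rates of the classifiers

For a vector $a=(a_x)$, write $[a]=\max_{h,h'\in\mathcal H}|\sum_x(h(x)-h'(x))a_x|$. The following lemma is standard; see [3] for the inequalities used in its proof.

**Lemma 4.1:** *Let the variables $a_x$ be independent.*

1. *$E[a-Ea]\le C\big(d\sum_xEa_x^2\big)^{1/2}$.*
2. *If $|a_x|\le b$, and the expected number of nonzero $a_x$ is at most $n$, where $n\ge d$, then $E[a-Ea]\le Cb\sqrt{Dd\log(en/d)}$.*

*Proof.* Symmetrize with random signs and condition on $a$.

i) In $L^2$ of the probability proportional to $a_x^2$, the class has covering numbers at most $(C/t)^{Cd}$ at radius $t\le1$. Apply Dudley's entropy bound and Jensen's inequality.

ii) If $q$ coordinates are nonzero, Sauer's lemma leaves at most $(e(q+d)/d)^{2d}$ distinct vectors $((h-h')(x)a_x)_x$. Each has Euclidean norm at most $b\sqrt D$. Apply the maximal inequality for finitely many sub-Gaussian variables, and then Jensen's inequality. $\square$

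**Theorem 4.2:** *For every $n\ge1$, $k\ge3$ and $\mathcal H$:*

1. *$\mathcal E_{\rm in}\le C\sqrt{d/n}+Ce^{-ck}\,\Psi_2(D,\log(eD/d))$.*
2. *$\mathcal E_{\rm any}\le C\sqrt{d/n}+Ce^{-ck}\,\Psi_1(D,\log(eD/d))$.*
3. *$\mathcal E_{\rm prev}\le C/\sqrt n+Ce^{-ck}\,\Psi_2(N,\log(eN))$.*

*For unequal tests the same bounds hold without the factor $e^{-ck}$.*

*Proof.* In items 1 and 2 we may assume $n\ge d$. Step 1 of Table 1 fails with probability at most $e^{-n/6}$. We may therefore analyze untruncated Poisson samples, for which the cells are independent.

Put $\tau_x=\lambda_x(1-2p_x)$. Then $\frac n4(R(h)-R(h'))=\sum_x(h-h')(x)\tau_x$. By (1),

$$\xi_x-U_x\tau_x=U_x(\Sigma_x-E\Sigma_x)-2\delta\zeta_x.$$

The first term on the right is centered and has variance at most $\lambda_x$. If $h^*$ minimizes $R$ over $\mathcal H$, Step 4 gives

$$\frac n4\big(R(\hat h)-R(h^*)\big)\le[\xi-U\tau]+\sum_{x:U_x=0}(\hat h-h^*)(x)\tau_x.\tag{6}$$

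The uncorrected choice $\eta_x=0$, $U_x=1$ has $|\zeta_x|\le\lambda_x$. By Lemma 4.1 it achieves $C(\sqrt{d/n}+\delta)$. It thus suffices to prove the bounds without the minimum with $1$.

i) Use version I with $L=\lceil\log(eD/d)/(8\log B)\rceil$ and $s=KL$. Two classifiers differ on at most $D$ cells, and $\sum_x\lambda_x\le n$. Theorem 3.3 and the Cauchy–Schwarz inequality give

$$[E\zeta]\le C\big(D/L+\sqrt{Dn/L^3}\big).$$

Also $E\zeta_x^2\le CsB^{2L}\lambda_x$. By Lemma 4.1, the centered part of $\xi-\tau$ contributes at most $C\sqrt{dn}\,(1+\delta\sqrt sB^L)$. Our choice of $L$ gives $B^L\le C(D/d)^{1/8}$, and hence $\sqrt sB^L\le C\sqrt{D/(dL^3)}$. Substituting in (6) proves item 1.

ii) Use version II with $L=\lceil\log(en/d)/(8\log B)\rceil$ and $s=K'L$, where $K'\ge K$.

A term in the last sum of (6) is positive only if $\hat h(x)$ is not a Bayes label. This forces $|\tilde p_x-p_x|\ge1/4$. By Lemma 3.1 and (5), it has probability at most $16e^{-cs}$. Choose the integer constant $K'$ so that $e^{-cs}\le\sqrt{d/n}$. The sum then has expectation at most $C\sqrt{dn}$.

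The bias satisfies $[E\zeta]\le CD/L$. The centered terms coming from $\Sigma$ and $\zeta''$ contribute $C\sqrt{dn}$, by Lemma 4.1(1). Since $\zeta'_x=0$ when the main sample misses $x$, Lemma 4.1(2) gives

$$E[\zeta'-E\zeta']\le CsB^L\sqrt{DdL}\le C\big(D/L+dL^4B^{2L}\big)\le C\big(D/L+\sqrt{dn}\big).$$

This proves item 2 with $\log(en/d)$ in place of $\log(eD/d)$, which suffices when $n\ge D$. When $n<D$, we have $\log(eD/d)\le\log(en/d)+D/n$, and so

$$\Psi_1(D,\log(en/d))\le2\Psi_1(D,\log(eD/d)).$$

iii) Add the votes $W$ of the main sample, add $\delta\sum_x\eta_x$, multiply by $4/n$, and project onto $[0,1]$. Use version I as in i), with $(d,D)$ replaced by $(1,N)$. The bias and the standard deviation obey the bounds computed there. Taking $\eta_x=0$ again handles the minimum with $1$. $\square$

## 5 Optimality of the rates

To obtain lower bounds for every class, we need weights under which distant members of the class are tied for best. A *frame of order $J$* consists of:

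- disjoint blocks $I_1,\dots,I_J\subset S_X$ of a common size $m$, with $D/8\le Jm<D$;
- real weights $\omega_x$ with $\sum_x|\omega_x|\le3D$, and $1\le|\omega_x|\le3$ on the blocks;
- for each $v\in\{0,1\}^J$, a classifier $h_v\in\mathcal H$ that equals $v_j$ on $I_j$ and minimizes $\sum_x\omega_xh(x)$ over $\mathcal H$.

The *partition class* with parameters $d\le D$ consists of all functions that are constant on each of $d$ nearly equal parts of a set of $D$ cells. It has VC dimension $d$ and diameter $D$.

**Lemma 5.1:** *There is $c_0>0$ such that, when $d\le c_0D$:*

1. *Every class has a frame of order $1$.*
2. *The partition class has a frame of order $d$.*

*Proof.* i) Let $S$ be a set of $D$ cells on which two classifiers differ. Let $\mathcal C\subset\mathbb R^S$ be the convex hull of the restrictions of $\mathcal H$. It contains the constant vector $\frac12$. By Lemma 4.1, there are signs $\epsilon_x$ with

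$$|\langle u-\tfrac12,\epsilon\rangle|\le C\sqrt{dD}\le D/8\qquad(u\in\mathcal C).$$

Consider the bilinear game with payoff $\langle u-\frac12,\omega\rangle$, where $u\in\mathcal C$ minimizes and $\omega$ maximizes subject to $|\omega_x-2\epsilon_x|\le1$. Let $(u,\omega)$ be a saddle point. The value is at most zero, since $\frac12\in\mathcal C$. Hence

$$\sum_x|u_x-\tfrac12|+2\langle u-\tfrac12,\epsilon\rangle\le0,\qquad\text{so}\qquad\sum_x|u_x-\tfrac12|\le D/4.$$

Extend $\omega$ by zero outside $S$. Since $u$ minimizes $\langle\cdot,\omega\rangle$, it is a mixture of minimizers in $\mathcal H$. Draw $h_0$ and $h_1$ independently from this mixture. The expected number of cells of $S$ where $h_0=0$ and $h_1=1$ is

$$\sum_xu_x(1-u_x)\ge\frac D4-\frac12\sum_x|u_x-\tfrac12|\ge\frac D8.$$

So some pair has at least $\lceil D/8\rceil$ such cells. Take that many of them as the block.

ii) Choose $m=2\lfloor D/4d\rfloor$ cells in each part. Give half of them weight $1$ and half weight $-1$, and give all other cells weight $0$. All classifiers are then tied. $\square$

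A *Poisson cell* with parameters $(\lambda,p,\alpha,\beta)$ contains a Poisson$(\lambda)$ number of individuals, and we observe the count of each of the $2^k$ test patterns. Its *mirror* has parameters $(\lambda,1-p,\beta,\alpha)$; mirroring simply flips all test results. Given an integer $L\ge1$, call two priors on the parameters *close* if the resulting laws of the counts are within $e^{-L}$ in total variation. Put

$$\Gamma=(2e/M)^k,\qquad Z=200\,\Gamma L^2.$$

**Lemma 5.2:**

1. *For $0<\Lambda\le L/100$, there are close priors $\Pi_0,\Pi_1$ such that, under $\Pi_v$,*
$$E\,\lambda(1-2p)=(1-2v)\frac\Lambda Z,\qquad E\lambda\le\frac\Lambda{L^2},\qquad E\,\lambda\min\{1,\lambda\}\le\frac{C\Gamma\sqrt\Lambda}L\cdot\frac\Lambda Z.$$
2. *For $0<\rho\le1$, there are priors $\Pi_\pm$ on $(p,\alpha,\beta)$ with*
$$0\le p\le\rho,\qquad E_+p-E_-p=\rho/Z,\qquad E_\pm p^2\le\rho^2/L^2.$$
*They are close for every fixed $\lambda\le L/(100\Gamma\rho^2)$.*

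*Proof.* We multiply two signed measures. One cancels terms of degree $2$ to $L$, and the other cancels terms of degree one.

Let $\phi$ be uniform on the circle, $t=\sin^2(\phi/2)$, and $F_L=\sin^2(L\phi/2)/(Lt)$ the Fejér kernel. The kernel $\mathcal V=2F_{2L}-F_L$ has degree less than $2L$, and its Fourier coefficients equal $1$ up to order $L$. Moreover $E|\mathcal V|\le3$ and $|\mathcal V|\le2/(Lt)$. Define a signed measure $\sigma$ on $(0,1]$ by

$$\int f\,d\sigma=E\,f(t)\,\mathcal V(\phi)\,(1-\cos4L\phi).$$

If $f$ is a polynomial of degree at most $L$, then $f(t)\mathcal V$ is orthogonal to $\cos4L\phi$. Hence

$$\int f\,d\sigma=f(0).\tag{7}$$

Using $1-\cos4L\phi\le\min\{2,32L^2t\}$, we obtain

$$\int d|\sigma|\le6,\qquad\int\frac{d|\sigma|}t\le96L^2,\qquad\int\min\{1,\Lambda t\}\,d|\sigma|\le\frac{C\sqrt\Lambda}L.\tag{8}$$

Next let $\mathsf P_\theta=\mathrm{Ber}(\theta)^{\otimes k}$, and $\theta_i=1-iM/k$ for $0\le i\le k$. Lagrange extrapolation to the point $M$ gives weights $w_i$ with

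$$\sum_iw_i\mathsf P_{\theta_i}=\mathsf P_M,\qquad\sum_iw_i=1,\qquad\sum_i|w_i|\le\frac{(2k/M)^k}{k!}\le\Gamma.\tag{9}$$

For item 1 only, add an index $*$ with $\theta_*=M$ and $w_*=-1$.

In either case, the signed measure $Z^{-1}w_i\,t^{-1}\sigma(dt)$ on pairs $(t,i)$ has total mass at most one in absolute value. Complete its positive and negative parts to probabilities $\mu_+$ and $\mu_-$ by adding mass at $t=0$.

i) Assign to $(t,i)$ the intensity $\lambda=\Lambda t$. For $i\ne *$ take $p=1$ and $\beta=1-\theta_i$. For $i=*$ take $p=0$ and $\alpha=M$.

View $\mathsf P_{\theta_i}$ as a law on unit count vectors, and let $\mathsf O$ be the point mass at the zero count vector. The law of the counts is the convolution series

$$\sum_{j\ge0}\frac{(\Lambda t)^j}{j!}(\mathsf P_{\theta_i}-\mathsf O)^{*j}.$$

Integrate it against $\mu_+-\mu_-$. The term $j=0$ cancels, the term $j=1$ cancels by (9), and the terms $2\le j\le L$ cancel by (7). So the total variation distance is at most $\sum_{j>L}(2\Lambda)^j/j!\le e^{-L}$.

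We also have $\int\lambda(1-2p)\,d(\mu_+-\mu_-)=-2\Lambda/Z$. Let $\Pi_1$ be the equal mixture of $\mu_+$ and the mirror of $\mu_-$, and let $\Pi_0$ be the mirror of $\Pi_1$. These priors are close and have the required means. The other two bounds follow from (8).

ii) Assign to $(t,i)$ the parameters $p=\rho t$, $\alpha=M$, $\beta=1-\theta_i$, and let $\Pi_\pm$ be the images of $\mu_\pm$. The moment claims follow from (7)–(9).

Take as reference the Poisson cell with $p=0$ and $\alpha=M$. The likelihood ratios of $(t,i)$ and $(t',i')$ have inner product $\exp(\lambda\rho^2tt'H_{ii'})$, where

$$H_{ii'}=\sum_{\{0,1\}^k}\frac{(\mathsf P_{\theta_i}-\mathsf P_M)(\mathsf P_{\theta_{i'}}-\mathsf P_M)}{\mathsf P_M},\qquad|H_{ii'}|\le M^{-k}\le\Gamma.$$

Expand the exponential and integrate against $(\mu_+-\mu_-)^{\otimes2}$. The terms $j\le L$ cancel as before, since $\sum_iw_iH_{ii'}=0$. The squared $L^2$ distance between the two mixture densities is therefore at most $4\sum_{j>L}(L/100)^j/j!\le4e^{-2L}$. The priors are close by the Cauchy–Schwarz inequality. $\square$

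**Theorem 5.3:** *For every $n\ge1$, $k\ge3$ and $\mathcal H$:*

1. *$\mathcal E_{\rm any}\ge c\min\{1,\sqrt{d/n}\}+ce^{-Ck}\,\Psi_1(D,\log(eD))$.*
2. *$\mathcal E_{\rm in}\ge c\min\{1,\sqrt{d/n}\}+ce^{-Ck}\,\Psi_2(D,\log(eD))$.*
3. *$\mathcal E_{\rm prev}\ge c/\sqrt n+ce^{-Ck}\,\Psi_2(N,\log(eN))$.*

*For the partition class, items 1 and 2 hold with $\log(eD/d)$ in place of $\log(eD)$.*

*Proof.* When $\alpha=\beta=0$ the labels are observed. The classical agnostic lower bound [2] then gives

$$\mathcal E_{\rm in}\ge\mathcal E_{\rm any}\ge c\min\{1,\sqrt{d/n}\}.\tag{10}$$

This settles items 1 and 2 if $n\le d$ or $d>c_0D$. In the remaining case, (10) allows us to absorb any additive loss of order $\sqrt{d/n}$.

Take a frame from Lemma 5.1 and set $L=\lceil\log(4m)\rceil\le C\log(eD/J)$. We use independent Poisson cells of total intensity at least $2n$, with $\pi$ proportional to the intensities. A procedure for $n$ individuals can be applied to $n$ of these individuals chosen at random, except on an event of probability at most $e^{-n/4}$. On that event we return a fixed member of $\mathcal H$.

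Let $V_1,\dots,V_J$ be independent fair bits. Given these bits, the cells of $I_j$ will be drawn independently, each from one of two close priors selected by $V_j$. The laws of all the data given $V_j=0$ and given $V_j=1$ are then within $me^{-L}\le1/4$ in total variation.

i) Let $\Lambda=c_1\Gamma^{-2}\min\{L,nL^2/D\}$ and $\Delta=\Lambda/Z$. Choose $c_1$ small enough that Lemma 5.2(1) applies and gives $E\lambda\min\{1,\lambda\}\le\Delta/8$.

Draw the cells of $I_j$ from $\Pi_{V_j}$. Give one cell outside the blocks intensity $2n$ and $p=1/2$, and give all other cells intensity zero. The expected total intensity is at most $3n$.

Fix $x\in I_j$ and put $\tau_x=\lambda_x(1-2p_x)$. Then $E\,h_V(x)\tau_x=-\Delta/2$. Let $\hat h^0$ be the output of the procedure after the counts of cell $x$ have been set to zero. Given $V_j$, it is independent of $\tau_x$, so

$$E\,\hat h^0(x)\tau_x=\frac\Delta2\Big(E(\hat h^0(x)\mid V_j=0)-E(\hat h^0(x)\mid V_j=1)\Big)\ge-\frac\Delta8.$$

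With the same internal randomization, $\hat h$ and $\hat h^0$ differ only if the cell was sampled. Thus

$$|E(\hat h-\hat h^0)(x)\tau_x|\le E\lambda_x\min\{1,\lambda_x\}\le\Delta/8.$$

It follows that $E(\hat h-h_V)(x)\tau_x\ge\Delta/4$.

The sum of $(\hat h-h_V)(x)\tau_x$ over the blocks equals the total intensity times $R(\hat h)-R(h_V)$. Conditioning on the parameters gives

$$3n\,(\mathcal E_{\rm any}+e^{-n/4})\ge Jm\Delta/4\ge cn\,\Gamma^{-3}\Psi_1(D,L).$$

Together with (10), this proves item 1.

ii) If $n<DL$, then $\Psi_2(D,L)\le2\Psi_1(D,L)$ and i) suffices. Otherwise put

$$\pi(x)=\frac{|\omega_x|}{\sum_{x'}|\omega_{x'}|},\qquad\lambda_x=2n\pi(x),\qquad\rho=\sqrt{\frac{DL}{4800\,\Gamma n}}\le\frac14.$$

On the blocks $\pi(x)\le24/D$, so the priors $\Pi_\pm$ are close there. The blocks have total probability at least $1/24$.

For $x\in I_j$, draw $(q_x,\alpha,\beta)$ from $\Pi_+$ if $(2V_j-1)\omega_x>0$, and from $\Pi_-$ otherwise. Outside the blocks take $q_x=\bar q=(E_+p+E_-p)/2$ and any fixed error rates. Use the cell so obtained if $\omega_x\ge0$, and its mirror if $\omega_x<0$.

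The vector $a_x=\pi(x)(1-2p_x)$ satisfies $R(h)-R(h')=\langle h-h',a\rangle$, and

$$E(a_x\mid V)=(1-2\bar q)\frac{\omega_x}{\sum_{x'}|\omega_{x'}|}+\frac\rho Z\,\pi(x)\sum_j(1-2V_j)1\{x\in I_j\}.$$

Since $\hat h\in\mathcal H$, the frame gives $\langle\hat h-h_V,\omega\rangle\ge0$. Therefore

$$R(\hat h)-R(h_V)\ge\frac\rho Z\sum_j\sum_{x\in I_j}\pi(x)1\{\hat h(x)\ne V_j\}-[a-E(a\mid V)].$$

Each event $\{\hat h(x)\ne V_j\}$ has probability at least $3/8$. Apply Lemma 4.1, given $V$, to the variables $\mp2\pi(x)q_x$ on the blocks. It bounds the expectation of the last term by $C\sqrt{d\rho^2/(DL^2)}\le C\sqrt{d/n}$. Hence

$$\mathcal E_{\rm in}+C\sqrt{d/n}\ge\frac\rho{64Z}\ge c\,\Gamma^{-3/2}\sqrt{\frac D{nL^3}}.$$

Since $n\ge DL$, the last square root is at least $\Psi_2(D,L)/2$. Together with (10), this proves item 2.

iii) Let $\mathcal H$ consist of the two constant classifiers, so that $d=1$ and $D=N$. Thresholding an estimate of $P(Y=1)$ at $1/2$ gives a member of $\mathcal H$ whose excess risk is at most twice the estimation error. Now apply item 2. $\square$

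**Corollary 5.4:** *Suppose $D\ge2$ and $d\le\sqrt D$.*

1. *Fix $k\ge3$ and $M$. There is $\varepsilon_0(k,M)>0$ such that, for $\varepsilon\le\varepsilon_0$, the least $n$ making $\mathcal E_{\rm any}$, $\mathcal E_{\rm in}$ or $\mathcal E_{\rm prev}$ at most $\varepsilon$ has the order given in the Introduction. The constants depend only on $k$ and $M$. This also holds for unequal tests.*
2. *For replicates of one test, if $k\ge C\log D$, then $\mathcal E_{\rm any}\le\mathcal E_{\rm in}\le C\sqrt{d/n}$ for every $n$. If $k\le c\log D$, then $\mathcal E_{\rm any}\ge cD^{1/8}\sqrt{d/n}$ at $n=D$.*

*Proof.* i) Here $\log(eD/d)$ and $\log(eD)$ both have order $\log D$, and $d\le CD/\log^3D$. So Theorems 4.2 and 5.3 match, and it remains to solve for $n$. The lower bounds also hold in the larger model of unequal tests.

ii) The first claim follows from Theorem 4.2 and $\Psi_2\le2\sqrt{D/n}$. For the second, Theorem 5.3 at $n=D$ gives $\mathcal E_{\rm any}\ge ce^{-Ck}/\log(eD)\ge cD^{-1/8}$, while $\sqrt{d/n}\le D^{-1/4}$. $\square$

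## 6 Discussion

The simulations of [8] use binary explanatory variables and a threshold rule. For linear threshold classifiers on $\{0,1\}^q$, with $q\ge6$, we have $d=q+1$ and $D=2^q$, so Corollary 5.4 applies. With three tests and small $\varepsilon$, matching the best such classifier takes order $q/\varepsilon^2+2^q/(q\varepsilon)$ individuals in the worst case. Returning a nearly best one takes order $2^q/(q\varepsilon)+2^q/(q^3\varepsilon^2)$. Order $q$ replicates per individual bring both numbers down to $q/\varepsilon^2$.

The results have several limits. The constants multiplying $k$ in the upper and lower exponents differ. We have not optimized any constant or tested the procedures numerically. When $d=D^{1-o(1)}$ and $k$ is fixed, the upper bounds are attained by the partition class, but a logarithmic gap remains for an individual class.

The lower bounds are agnostic, so they do not cover the case where the Bayes rule is known to lie in $\mathcal H$. They also use a fixed number of tests per individual; sequential retesting, studied for prevalence in [12], is a different experiment. Outputs with more than two classes remain open.

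## References

[1] Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

[2] Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*, Chapter 5. Cambridge University Press.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[4] Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

[5] Dawid, A. P. and Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics* 28.

[6] DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.

[7] Egami, N. and Shin, S. (2026). Debiased inference for AI-generated data without gold-standard labels: identification via multiple imperfect measurements. arXiv:2608.18294.

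[8] Ghattas, B., Perera, G. and Piccini, J. Bayesian learning of unobservable output aggregating multiple weak classifiers. Manuscript.

[9] Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* 64.

[10] Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.

[11] Lazarsfeld, P. and Henry, N. (1968). *Latent Structure Analysis*. Houghton Mifflin.

[12] Lee, J. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.

[13] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

[14] Liu, Y., Cheng, H. and Zhang, K. (2023). Identifiability of label noise transition matrix. *ICML*.

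[15] Natarajan, N., Dhillon, I., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. *NIPS*.

[16] Valiant, G. and Valiant, P. (2011). The power of linear estimators. *FOCS*.

[17] Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

[18] Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

[19] Zhu, Y., Zhang, J., Gangrade, A. and Scott, C. (2024). Label noise: ignorance is bliss. arXiv:2411.00079.
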